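# Existence of Almost Periodic Solutions and Global Almost Periodic Entrainment Are Not Borel Properties of Smooth Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic gave contraction conditions for the existence of almost periodic solutions and for global entrainment, and proposed relaxing them. This paper establishes a limit to every such relaxation for smooth systems. Among scalar, ultimately bounded equations with two prescribed incommensurate frequencies, those with an almost periodic solution form a complete analytic set, and hence not a Borel set. Among five-dimensional systems with one additive input, those that entrain to all almost periodic inputs do not even form an analytic set. This remains true for systems that are input-to-state stable, satisfy the non-strict Demidovich inequality and entrain to every periodic input. Therefore almost periodic entrainment has no converse theorem in terms of Lyapunov functions, contraction metrics or other certificates verified by Borel conditions. The entrainment result extends to bounded uniformly recurrent inputs, and entrainment to periodic, quasi-periodic, almost periodic and uniformly recurrent inputs are shown to be four different properties.

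## 1. Introduction

Deciding whether an almost periodic differential equation has an almost periodic solution is a classical problem (see [7]). Boundedness is not enough, even in dimension one, as Opial [14] and Fink and Frederickson [8] showed. The available theorems therefore add a hypothesis of separation, stability or contraction.

Karafyllis and Krstic [11] recently proved a theorem of this kind by means of matrix measures and applied it to entrainment. Their criterion combines ultimate boundedness with a strict Demidovich inequality on a bounded region. It gives entrainment to periodic, almost periodic and uniformly recurrent inputs at once. They close by proposing that their sufficient conditions be relaxed. The natural end point of such a program is a converse theorem, like those known for input-to-state stability (ISS) [18], incremental stability [2] and convergent systems [15].

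We show that this end point cannot be reached for $C^\infty$ systems, and that the obstruction appears as soon as strict contraction is lost. Theorem 1 deals with scalar equations with two frequencies whose matrix measure is at most a prescribed $\varepsilon>0$. For them, existence of an almost periodic solution is not a Borel property. Thus no condition built from countably many limits, integrals and inequalities is equivalent to it. Theorem 2 deals with five-dimensional ISS systems that satisfy the non-strict Demidovich inequality. For them, entrainment to almost periodic inputs is not an analytic property, whereas entrainment to measurable periodic inputs is a Borel property. It follows that every sufficient condition of the form "there exist functions that satisfy a Borel condition" misses some system that entrains (Corollary 1).

These results differ from undecidability theorems such as [13, 17], which do not exclude converse theorems. Indeed, global asymptotic stability is undecidable and is still characterized by Lyapunov functions. We use instead the approach of descriptive set theory, which Beleznay and Foreman [4] applied to distal flows, Foreman, Rudolph and Weiss [9] to ergodic theory, and Andretta and Marcone [1] to uniqueness and global existence for Cauchy problems. We know of no earlier result of this type for almost periodic solutions or for entrainment.

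Several ideas are borrowed. The scalar equations are built by the approximation by conjugation method of Anosov and Katok [3], which is known to produce uniformly recurrent motions (see [10]). A filter of the input that tunes the gain of a second subsystem appears in an example of Sontag reproduced in [16]. Duvall and Sontag [6] showed that global exponential stability does not imply periodic entrainment. The closest precedent for our separation of input classes is Morris's four-dimensional switched linear system, described in [5, Section 1]. Its solutions tend to zero under every periodic switching law, but not under a law with two incommensurate periods.

The main results are stated in Section 2 and illustrated in Section 3. Section 4 draws the consequence for converse theorems, and Section 5 contains the proofs. Uniformly recurrent inputs are treated in Section 6, and Section 7 lists what remains open. The Appendix proves an embedding lemma used in Section 6.

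**Notation and Basic Notions**

* $\mathbb T=\mathbb R/2\pi\mathbb Z$. For an irrational $\omega$ we put $\theta(t)=(t,\omega t)\in\mathbb T^2$ and $\partial_\omega=\partial_{\theta_1}+\omega\partial_{\theta_2}$. The number $\omega$ is *Liouville* if $\inf\{|\nu|^j|\nu\cdot(1,\omega)|:0\ne\nu\in\mathbb Z^2\}=0$ for every $j$.
* Almost periodicity is meant in the sense of Bohr. A function is *quasi-periodic* if it equals $U(\Omega t)$ for some $m$, some $\Omega\in\mathbb R^m$ and some $U$ that is continuous on $\mathbb T^m$. A continuous function $\varphi$ is *uniformly recurrent* if $\varphi(\cdot+\tau_k)\to\varphi$ uniformly on $\mathbb R$ for some $\tau_k\to+\infty$.
* All inputs are bounded and measurable. Periodic inputs need not be continuous.
* The spaces $C^k$, $0\le k\le\infty$, carry the topology of locally uniform convergence of the derivatives.
* A *Polish space* is a separable, completely metrizable space. A subset of a Polish space $\mathcal X$ is *analytic* if it is the projection of a Borel subset of $\mathcal X\times\mathcal Y$ for some Polish $\mathcal Y$. An analytic set is *complete analytic* if every analytic subset of $\mathbb N^{\mathbb N}$ is a continuous preimage of it. Complements of (complete) analytic sets are called *(complete) coanalytic*.
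* A *tree* is a non-empty set of finite words over $\mathbb N$ that is closed under taking prefixes. The trees form a compact space $\mathrm{Tr}$ under pointwise convergence of indicator functions. A *branch* of a tree is an infinite sequence all of whose finite prefixes belong to the tree.

**Definition 1:** *A system $\dot x=f(x,u)$ globally entrains to periodic (quasi-periodic, almost periodic, uniformly recurrent) inputs if, for every input of that type, it has exactly one solution of the same type on $\mathbb R$ and all solutions converge to it as $t\to+\infty$. In the periodic case that solution must have the period of the input.*

In [11] the almost periodic response must also have the frequencies of the input. For the systems below this is automatic (Lemma 2).

We use two standard facts. For the first see [7], and for the second see [12, Sections 14 and 27.A].

**Fact I:** *Every sequence of translates of an almost periodic function has a uniformly convergent subsequence. The limit is almost periodic and has the same mean value. A non-negative almost periodic function with mean zero vanishes identically.*

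**Fact II:** *The set of trees that have a branch is complete analytic. A complete analytic set is not Borel, and its complement is not analytic. The class of analytic sets contains the Borel sets and is closed under countable unions and intersections and under continuous images and preimages.*

## 2. Main Results

Fix an odd function $\sigma\in C^\infty(\mathbb R)$ with $\sigma'=1$ on $[-1,1]$, $0\le\sigma'<1$ elsewhere, and $\sigma'(x)=0$ for $|x|\ge2$. Thus $\sigma$ is a smooth saturation with $|\sigma|\le2$. Consider the scalar equation

$$\dot x=-x+\sigma(x)+F(\theta(t),x).\tag{2.1}$$

Let $\mathcal F$ be the space of continuous functions $F:\mathbb T^2\times\mathbb R\to\mathbb R$ that vanish for $|x|\ge2$ and have continuous derivatives of all orders with respect to $\partial_\omega$ and $\partial_x$. Let $\|F\|_N$ be the largest supremum norm of these derivatives up to order $N$. Let $\mathcal F^\infty$ consist of those $F\in\mathcal F$ that are $C^\infty$ on $\mathbb T^2\times\mathbb R$. In that space $\|F\|_N$ denotes the usual $C^N$ norm. Both spaces are Polish.

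For $F\in\mathcal F$ the right-hand side of (2.1) is $C^\infty$ in $(t,x)$. Every solution is defined on $\mathbb R$, enters $[-2,2]$ and stays there.

**Theorem 1-Existence of an almost periodic solution is not a Borel property:** *Let $\omega$ be irrational, $N\ge1$ and $\varepsilon>0$. The set of $F\in\mathcal F$ with $\|F\|_N\le\varepsilon$ for which (2.1) has an almost periodic solution is complete analytic. If $\omega$ is Liouville, the same holds in $\mathcal F^\infty$.*

The matrix measure of the Jacobian of these equations is at most $\varepsilon$. After subtracting $2\varepsilon x$ from the right-hand side, Theorem 1 in [11] applies to all of them. If the forcing were periodic, a periodic solution would always exist, because the period map would send $[-2,2]$ into itself.

For entrainment, the result to be compared with ours is the following.

**Corollary 1 in [11]-Entrainment under a strict inequality:** *Let $f$ be $C^1$ and let $R,r>0$. Suppose that, for all continuous inputs with $\|u\|_\infty\le r$, the solutions of $\dot x=f(x,u)$ exist for $t\ge0$ and satisfy $\limsup_{t\to+\infty}|x(t)|<R$. Suppose also that, for some symmetric positive definite $P$, the matrix $Q=P\frac{\partial f}{\partial x}+\frac{\partial f}{\partial x}^{\top}P$ is negative definite for $|x|\le R$, $|u|\le r$. Then the system globally entrains to almost periodic inputs with $\|u\|_\infty\le r$.*

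We study systems on the boundary of this criterion:

$$\dot z=Az+Bu,\qquad \dot q=-q+a(z)\sigma(q),\qquad z\in\mathbb R^4,\quad q,u\in\mathbb R.\tag{2.2}$$

The first equation is the filter $(\frac d{dt}+1)^4y=u$, written for $z=(y,\dot y,\ddot y,\dddot y)$. The gain $a$ belongs to the Polish space

$$\mathcal A=\{a\in C^\infty(\mathbb R^4;[0,1]):\ a(0)=0,\ a(z)=0\text{ for }|z|\ge1\}.$$

**Proposition 1:** *For every $a\in\mathcal A$, system (2.2) is ISS and its unforced origin is globally exponentially stable. There is a constant symmetric positive definite $P$ for which $Q$ is negative semidefinite everywhere. If $a$ is replaced by $\lambda a$ with $0\le\lambda<1$, then $Q$ is negative definite everywhere.*

Let $E_{per},E_{qp},E_{ap},E_{ur}$ be the sets of $a\in\mathcal A$ for which (2.2) globally entrains to periodic, quasi-periodic, almost periodic and uniformly recurrent inputs, respectively. Let $E_{all}$ be the set of $a$ for which, under every input, any two solutions converge to each other.

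**Theorem 2-Almost periodic entrainment is not an analytic property:**

**(a)** *The sets $E_{per}$ and $E_{all}$ are countable intersections of open sets.*

**(b)** *The sets $E_{ap}$, $E_{qp}$, $E_{ap}\cap E_{per}$ and $E_{qp}\cap E_{per}$ are complete coanalytic. For any fixed $r>0$, this remains true if $E_{ap}$ and $E_{qp}$ are defined using only inputs with $\|u\|_\infty\le r$.*

The proofs have three steps. We encode trees in scalar equations, we determine when (2.2) entrains, and we encode scalar equations in gains.

**Lemma 1-From trees to scalar equations:** *Let $\omega$ be irrational, $N\ge1$ and $\varepsilon>0$. There is a continuous map $T\mapsto F_T$ from $\mathrm{Tr}$ to $\{F\in\mathcal F:\|F\|_N\le\varepsilon\}$ such that (2.1) with $F=F_T$ has the following properties.*

**(a)** *If $|x(0)|\le1$, then $|x(t)|\le1$ for all $t\in\mathbb R$, and $t\mapsto(\theta(t),x(t))$ is uniformly recurrent.*

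**(b)** *If $T$ has a branch, there is a solution $x(t)=X(\theta(t))$ with $X\in C^0(\mathbb T^2;[-1,1])$.*

**(c)** *If $T$ has no branch, there is no almost periodic solution.*

*If $\omega$ is Liouville, then $\mathcal F$ can be replaced by $\mathcal F^\infty$.*

For an input $u$, let $z_u(t)=\int_0^{\infty}e^{As}Bu(t-s)\,ds$. This is the only solution of the filter that is bounded on $\mathbb R$. We call $u$ *neutral* for $a$ if $a(z_u(t))=1$ for all $t\in\mathbb R$.

**Lemma 2-Neutral inputs are the only obstruction:** *A gain $a\in\mathcal A$ belongs to $E_{per}$, $E_{qp}$, $E_{ap}$, $E_{ur}$ or $E_{all}$ if and only if no input of the corresponding class is neutral for $a$. In that case the attracting solution is $(z_u,0)$. For almost periodic $u$ it has the same frequencies as $u$.*

**Lemma 3-From scalar equations to gains:** *Let $\omega\in(1,1.1)$ be irrational and let $r>0$. There exist $\varepsilon>0$ and a continuous map $F\mapsto a_F$ from $\{F\in\mathcal F^\infty:\|F\|_3\le\varepsilon\}$ to $\mathcal A$ with the following properties.*

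**(a)** *No periodic input is neutral for $a_F$.*

**(b)** *If an almost periodic input is neutral for $a_F$, then (2.1) has an almost periodic solution.*

**(c)** *There is a smooth function $U_F:\mathbb T^2\times[-1,1]\to[-r,r]$ such that $U_F(\theta(t),x(t))$ is neutral for $a_F$ whenever $x:\mathbb R\to[-1,1]$ solves (2.1). The function $U_0(\cdot,0)$ is a trigonometric polynomial.*

## 3. Examples

Two special cases already show that the conclusions obtained together in [11] separate when the Demidovich inequality is not strict.

**Example 1:** Take $F=0$ in Lemma 3. By Lemma 2, system (2.2) with $a=a_0$ entrains to every periodic input, whatever its period, amplitude and waveform. Since $x\equiv0$ solves (2.1), the input $u(t)=U_0(\theta(t),0)$ is neutral. It is a finite sum of sinusoids with frequencies in $\mathbb Z+\omega\mathbb Z$. Under this input, $(z_u,q_0)$ is a solution for every constant $q_0\in[-1,1]$, so entrainment fails. $\triangleleft$

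**Example 2:** Let $\omega\in(1,1.1)$ be Liouville, let $\varepsilon$ be given by Lemma 3, and apply Lemma 1 in $\mathcal F^\infty$ with $N=3$ to the tree that consists of the empty word. The resulting equation (2.1) has an interval of uniformly recurrent solutions and no almost periodic solution. By Lemmas 2 and 3, the corresponding system (2.2) entrains to all periodic and all almost periodic inputs. It fails to entrain to the uniformly recurrent inputs of Lemma 3(c). In particular, almost periodic entrainment does not imply incremental asymptotic stability. $\triangleleft$

## 4. Non-Existence of Converse Theorems

A typical criterion asks for a certificate $V$, such as a Lyapunov function, a Riemannian or Finsler metric, a comparison function, or a sequence of these. Such certificates range over a Polish space $\mathcal Y$.

An inequality between continuous expressions in $f$, $V$ and their derivatives, imposed on a compact set, defines an open or a closed set of pairs $(f,V)$. Any countable combination of such requirements defines a Borel set. The next result covers all criteria of this form.

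**Corollary 1:** *Let $\mathcal Y$ be a Polish space.*

**(a)** *Let $\mathcal B\subset C^\infty(\mathbb R^5\times\mathbb R;\mathbb R^5)\times\mathcal Y$ be a Borel set such that $\dot x=f(x,u)$ globally entrains to almost periodic inputs whenever $(f,V)\in\mathcal B$. Then some system (2.2) globally entrains to periodic and to almost periodic inputs, although its right-hand side $f$ satisfies $(f,V)\notin\mathcal B$ for all $V\in\mathcal Y$.*

**(b)** *Let $\omega$ be irrational, and let $\mathcal B\subset\mathcal F\times\mathcal Y$ be a Borel set such that (2.1) has no almost periodic solution whenever $(F,V)\in\mathcal B$. Then some equation (2.1) has no almost periodic solution, although $(F,V)\notin\mathcal B$ for all $V\in\mathcal Y$.*

**Remarks on Corollary 1: (i)** Lemma 2 is a necessary and sufficient condition, but it quantifies over all almost periodic functions. Corollary 1 shows that this quantifier cannot be traded for the existence of a certificate.

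**(ii)** By Proposition 1 and Corollary 2 in [11], each system (2.2) entrains to sufficiently small almost periodic inputs. Theorem 2 concerns inputs whose magnitude is either unrestricted or prescribed independently of the system.

## 5. Proofs

**Proof of Lemma 1:** Enumerate the finite words as $w_0=\emptyset,w_1,w_2,\dots$ so that every word comes after its proper prefixes. For each $w\in T$ we construct an interval $J_w=[\alpha_w,\beta_w]$ with midpoint $m_w$.

We also construct smooth functions $H_k,F_k$ on $\mathbb T^2\times\mathbb R$. Each $H_k(\theta,\cdot)$ is an increasing diffeomorphism of $\mathbb R$, we have $H_k(\theta,x)=x$ if $\theta=0$ or $|x|\ge2$, and

$$\partial_\omega H_k(\theta,x)=F_k(\theta,H_k(\theta,x)).\tag{5.1}$$

Start with $J_\emptyset=[-1,1]$, $H_0(\theta,x)=x$ and $F_0=0$. Stage $k\ge1$ has four steps.

*Step 1: a new interval.* If $w_k\notin T$, do nothing. Otherwise let $v$ be the parent of $w_k$. Choose a non-degenerate closed interval $J_{w_k}\subset(\alpha_v,m_v)$ that lies within distance $2^{-k}$ of $m_v$ and misses the intervals of the earlier children of $v$. Choose it so short that

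$$\text{the length of }H_{k-1}(\theta,J_{w_k})\text{ is at most }2^{-k}\text{ for all }\theta\in\mathbb T^2.\tag{5.2}$$

*Step 2: a push.* Call the points $\pm2$ and the endpoints and midpoints of the existing intervals *marked*. Choose $\eta_k\in(0,2^{-k})$ smaller than a third of the distance between any two distinct marked points.

Suppose that $k$ is odd. The existing right endpoints cut $[-2,2]$ into pieces $[b,b']$. Take a smooth non-negative vector field on $\mathbb R$ that vanishes exactly at those endpoints and for $|x|\ge2$. Its flow over a long enough time is a diffeomorphism $g_k$ with

$$g_k(x)\ge x\text{ for all }x,\qquad g_k(b+\eta_k)\ge b'-\eta_k\text{ for every piece}.\tag{5.3}$$

If $k$ is even, cut at the left endpoints and use a non-positive field. This gives

$$g_k(x)\le x\text{ for all }x,\qquad g_k(b'-\eta_k)\le b+\eta_k\text{ for every piece}.\tag{5.4}$$

In both cases $g_k$ maps every existing interval into itself. So does each of the increasing diffeomorphisms

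$$h_k(s,x)=x+\tfrac12(1-\cos s)\,(g_k(x)-x),\qquad s\in\mathbb T.$$

Note that $h_k(0,x)=x$, $h_k(\pi,x)=g_k(x)$ and $|\partial_sh_k|\le2$.

*Step 3: a slow frequency.* Put $K_k(\theta,s,x)=H_{k-1}(\theta,h_k(s,x))$. Define the smooth function $G_k$ by $G_k(\theta,s,K_k(\theta,s,x))=\partial_sK_k(\theta,s,x)$, and let $L_k=\sup|\partial_sK_k|$. By minimality of the linear flow on $\mathbb T^2$, there is $\ell_k\ge1$ such that every interval of length $\ell_k$ contains a time $t$ with

$$\operatorname{dist}(\theta(t),0)\le2^{-k},\qquad\sup_x|H_{k-1}(\theta(t),x)-x|\le2^{-k}.\tag{5.5}$$

For $\nu_k\in\mathbb Z^2$ with $\lambda_k=\nu_k\cdot(1,\omega)\in(0,1]$, set

$$H_k(\theta,x)=K_k(\theta,\nu_k\cdot\theta,x),\qquad F_k(\theta,x)=F_{k-1}(\theta,x)+\lambda_kG_k(\theta,\nu_k\cdot\theta,x).$$

The chain rule gives (5.1), and $F_k$ vanishes for $|x|\ge2$.

The function $G_k$ does not depend on $\nu_k$, and $\partial_\omega$ acts on $G_k(\theta,\nu_k\cdot\theta,x)$ as $\partial_\omega+\lambda_k\partial_s$. Hence $\|F_k-F_{k-1}\|_{N+k}$ is at most $C_k\lambda_k$ in $\mathcal F$ and at most $C_k|\nu_k|^{N+k}\lambda_k$ in $\mathcal F^\infty$, with $C_k$ independent of $\nu_k$. Since $\omega$ is irrational in the first case and Liouville in the second, we can choose $\nu_k$ so that

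$$\|F_k-F_{k-1}\|_{N+k}\le\varepsilon2^{-k},\qquad2\lambda_k\ell_k\le2^{-k},\qquad L_k\lambda_kR_k\le2^{-k}.\tag{5.6}$$

Here $R_k$ is the maximum of $1$ and the times $t_j,\tau_j$ chosen at the stages $j<k$.

*Step 4: two times.* Choose $t_k\in[\pi/\lambda_k,\pi/\lambda_k+\ell_k]$ satisfying (5.5). Then

$$\sup_x|H_k(\theta(t_k),x)-g_k(x)|\le2^{-k}+2\lambda_k\ell_k\le2\cdot2^{-k}.\tag{5.7}$$

Put $\Delta_k(\tau)=\sup_{\theta,x}|H_k(\theta+\theta(\tau),x)-H_k(\theta,x)|$. Choose $\tau_k\ge k$ with $\operatorname{dist}(\theta(\tau_k),0)\le2^{-k}$ and $\Delta_k(\tau_k)\le2^{-k}$. This ends stage $k$.

*The limit.* By (5.6), $F_k$ converges in every norm $\|\cdot\|_j$ to some $F_T$ with $\|F_T\|_N\le\varepsilon$, uniformly in $T$. We make the choices of stage $k$ once for each possible value of $T\cap\{w_0,\dots,w_k\}$. Then $F_k$ is a locally constant function of $T$, so $T\mapsto F_T$ is continuous.

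Since $K_k(\theta,0,x)=H_{k-1}(\theta,x)$, we have

$$|H_k(\theta(t),x)-H_{k-1}(\theta(t),x)|\le L_k\lambda_k|t|.$$

Thus $H_k(\theta(t),x)$ converges locally uniformly to a function $H(t,x)$. By (5.1), $H(\cdot,x_0)$ is the solution of $\dot x=F_T(\theta(t),x)$ with $x(0)=x_0$. The last estimate, together with (5.6) and (5.7), gives

$$\sup_x|H(t_k,x)-g_k(x)|\le3\cdot2^{-k}.\tag{5.8}$$

*Property (a).* Every $h_k(s,\cdot)$ maps $[-1,1]$ into itself, so $|H(t,x_0)|\le1$ for $|x_0|\le1$. Since $\sigma(x)=x$ on $[-1,1]$, these functions $H(\cdot,x_0)$ solve (2.1).

The definition of $H_j$ gives $\Delta_j(\tau)\le\Delta_{j-1}(\tau)+L_j\lambda_j|\tau|$. By (5.6), $\Delta_j(\tau_k)\le2^{1-k}$ for all $j\ge k$. Hence $|H(t+\tau_k,x_0)-H(t,x_0)|\le2^{1-k}$ for all $t$. Together with $\theta(\tau_k)\to0$, this proves (a).

*Property (b).* The intervals along a branch are nested, so they have a common point $x_0$. Let $w_k$, $k\ge1$, be a prefix of the branch. All $h_j(s,\cdot)$ with $j\ge k$ map $J_{w_k}$ into itself. Therefore

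$$H_j(\theta,x_0)\in H_{k-1}(\theta,J_{w_k})\qquad\text{for all }j\ge k,\ \theta\in\mathbb T^2.$$

There are infinitely many such $k$. By (5.2), $H_j(\cdot,x_0)$ converges uniformly on $\mathbb T^2$ to a continuous function $X$, and $H(t,x_0)=X(\theta(t))$.

*Property (c).* We first recall the classical argument showing that an almost periodic solution $x$ of (2.1) satisfies

$$x(t_k)\to x(0).\tag{5.9}$$

By Fact I, every subsequence of $x(\cdot+t_k)$ has a further subsequence converging uniformly to some $\bar x$. Since $\theta(t_k)\to0$, the function $\bar x$ also solves (2.1). So $\bar x-x$ does not change sign. It has mean zero, and therefore it vanishes. This proves (5.9).

Now suppose that $T$ has no branch. We show that every solution violates (5.9). Write $x_0=x(0)$.

Let $|x_0|\le1$. Intervals of siblings are disjoint, so the words whose intervals contain $x_0$ form a chain. This chain is finite, and we let $w$ be its longest word. Let $D$ be the union of $\{m_w\}$ and the intervals of the children of $w$. By Step 1, $D$ is a closed subset of $(\alpha_w,m_w]$. Every endpoint of an interval that lies in $(\alpha_w,\beta_w)$ belongs to $D\setminus\{m_w\}$. By the choice of $w$, either $x_0=m_w$ or $x_0\notin D$. There are two cases.

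* *Case $x_0<\beta_w$.* There is $\delta>0$ such that $[x_0,x_0+2\delta]$ contains no right endpoint. For large odd $k$, the piece $[b,b']$ containing $x_0$ has $b<x_0$ and $b'>x_0+2\delta$. Moreover $x_0\ge b+\eta_k$. Indeed, if $x_0\in\{\alpha_w,m_w\}$, then $x_0$ and $b$ are both marked. Otherwise $x_0$ has positive distance from the set of all endpoints, and $\eta_k\to0$. By (5.3), $g_k(x_0)\ge x_0+\delta$ for large odd $k$.
* *Case $x_0=\beta_w$.* The point $x_0$ is marked, and $[m_w,\beta_w]$ contains no left endpoint. By (5.4), $g_k(x_0)\le m_w+\eta_k$ for large even $k$.

In both cases (5.8) contradicts (5.9).

Let $x_0>1$. Then $x(t)>H(t,1)\ge-1$ for all $t$. Write $x(t)=H(t,\xi(t))$. We get

$$\partial_xH(t,\xi)\,\dot\xi=\sigma(x)-x\le0,$$

with strict inequality at $t=0$. Since $t_k\ge1$, it follows that $\xi(t_k)\le\xi(1)<x_0$. For even $k$, (5.4) and (5.8) give $x(t_k)\le\xi(1)+3\cdot2^{-k}$, so (5.9) fails. The case $x_0<-1$ is symmetric and uses odd $k$. $\triangleleft$

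**Proof of Theorem 1:** Almost periodic functions are uniformly continuous. Hence $\varphi\in C^0(\mathbb R)$ is almost periodic if and only if for every $j\ge1$ there is $l\in\mathbb N$ such that every interval $[i,i+l]$, $i\in\mathbb Z$, contains a rational $\tau$ with $\|\varphi(\cdot+\tau)-\varphi\|_\infty\le1/j$. So these functions form a Borel subset of $C^0(\mathbb R)$.

The solution of (2.1) depends continuously on $(F,x_0)$. Thus the set in Theorem 1 is the projection of a Borel set. By Lemma 1, its preimage under the continuous map $T\mapsto F_T$ is the set of trees with a branch. Fact II shows that it is complete analytic. $\triangleleft$

**Proof of Proposition 1:** Let $P_0$ solve $P_0A+A^\top P_0=-I$. Let $M\ge1$ bound the norms of the gradient and the Hessian of $a$. Put $\kappa=1/(8M^2)$ and $P=\operatorname{diag}(P_0,\kappa)$. Since $a(z)\le M|z|$ and $|\sigma|\le2$, the function $V=z^\top P_0z+\kappa q^2$ satisfies

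$$\dot V\le-|z|^2+2z^\top P_0Bu-2\kappa q^2+4\kappa M|z||q|\le-\tfrac14|z|^2-\kappa q^2+4|P_0B|^2u^2.$$

This gives ISS and global exponential stability.

Taylor's formula at the point $z+\nabla a(z)/M$, combined with $a\le1$, gives $|\nabla a|^2\le2M(1-a)$. The quadratic form of $Q$ at $(\xi,\eta)\in\mathbb R^4\times\mathbb R$ therefore satisfies

$$-|\xi|^2+2\kappa\sigma(q)\,\eta\,\nabla a\cdot\xi-2\kappa(1-a\sigma'(q))\eta^2\le(8\kappa^2M-2\kappa)(1-a)\eta^2\le0.$$

The form for the gain $\lambda a$ is $\lambda$ times this form minus $(1-\lambda)(|\xi|^2+2\kappa\eta^2)$. It is negative definite for $0\le\lambda<1$. $\triangleleft$

**Proof of Lemma 2:** If $u$ is neutral, then $(z_u,q_0)$ is a solution for every constant $q_0\in[-1,1]$. These solutions do not converge to each other.

For any solution, $z-z_u$ decays exponentially, so $a(z)-a(z_u)$ is integrable on $[0,\infty)$. Also $q\dot q\le-(1-a(z))q^2$. Hence all solutions converge to $(z_u,0)$ provided that

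$$\int_0^\infty\big(1-a(z_u(t))\big)\,dt=\infty.\tag{5.10}$$

The convolution formula shows that $z_u$ inherits periodicity, quasi-periodicity, almost periodicity and uniform recurrence from $u$. In each of these cases $1-a(z_u)$ is non-negative and uniformly recurrent. If $u$ is not neutral, this function has a positive integral over some bounded interval. Its integrals over the translates of that interval by the recurrence times converge to the same value, and (5.10) follows.

A uniformly recurrent solution $(z,q)$ that converges to $(z_u,0)$ is bounded on $\mathbb R$ and has $q\equiv0$, so it equals $(z_u,0)$. This gives uniqueness. In the almost periodic case, the Fourier coefficient of $z_u$ at frequency $\lambda$ is that of $u$ multiplied by the non-zero vector $(i\lambda I-A)^{-1}B$. So the frequencies agree.

It remains to treat $E_{all}$. By weak-* compactness of balls in $L^\infty$, the translation-invariant set

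$$\mathcal Z_k=\{z_u:\|u\|_\infty\le k\}$$

is compact in $C^0(\mathbb R;\mathbb R^4)$. Suppose that (5.10) fails for some $z_u\in\mathcal Z_k$. Any limit point of $z_u(\cdot+j)$ as $j\to\infty$ lies in $\mathcal Z_k$ and is the response to a neutral input. $\triangleleft$

**Proof of Lemma 3:** The idea is to make the set $\{a_F=1\}$ the graph of a third-order equation that is equivalent to (2.1).

*Step 1: coordinates.* Put

$$\rho(t)=1-\tfrac12\sin t,\qquad\phi(t)=\tfrac14+\sin t,\qquad\gamma(t)=-\tfrac78\cos t+\tfrac18\sin2t.$$

Then $\gamma'=\rho\phi$. For $(\theta_1,\zeta)\in\mathbb T\times\mathbb C$, let $\Xi(\theta_1,\zeta)\in\mathbb R^3$ consist of the derivatives of orders $0,1,2$ at $t=0$ of

$$\gamma(\theta_1+t)+\rho(\theta_1+t)\operatorname{Re}(\zeta e^{i\omega t}).$$

At $\zeta=0$ the Jacobian determinant of $\Xi$ is, up to sign, $\rho(\theta_1)^3$ times the Wronskian of $\phi(\theta_1+t)$, $\cos\omega t$ and $\sin\omega t$ at $t=0$. This Wronskian equals

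$$\omega\big(\phi''+\omega^2\phi\big)(\theta_1)=\omega\left(\tfrac14\omega^2+(\omega^2-1)\sin\theta_1\right),$$

which is positive because $1<\omega<1.1$.

The function $\gamma'$ has exactly two zeros on $\mathbb T$, both simple, and $\gamma$ is strictly monotone on each of the two arcs between them. Hence $\Xi(\cdot,0)=(\gamma,\gamma',\gamma'')$ is injective and never zero. It follows that, for some $\varepsilon_0>0$, the map $\Xi$ embeds $\mathbb T\times\{|\zeta|\le7\varepsilon_0\}$ in $\mathbb R^3\setminus\{0\}$.

On $\mathcal M=\mathbb T^2\times[-3,3]$ define

$$Y(\theta,x)=\gamma(\theta_1)+\varepsilon_0(4+x)\rho(\theta_1)\cos\theta_2,\qquad\mathcal L=\partial_\omega+F\partial_x,\qquad\Phi_F=(Y,\mathcal LY,\mathcal L^2Y).$$

Then $\Phi_0(\theta,x)=\Xi(\theta_1,\varepsilon_0(4+x)e^{i\theta_2})$ is an embedding. As $\|F\|_3\to0$, the map $\Phi_F$ tends to $\Phi_0$ in $C^1$. Embeddings of a compact manifold form a $C^1$-open set. So there is $\varepsilon>0$ such that $\Phi_F$ embeds $\mathcal M$ in $\mathbb R^3\setminus\{0\}$ whenever $\|F\|_3\le\varepsilon$.

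*Step 2: the gain.* Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ exactly at $0$. Define

$$\tilde a_F(z)=\sigma'(x)\,\chi\big(z_4-\mathcal L^3Y(\theta,x)\big)\qquad\text{if }(z_1,z_2,z_3)=\Phi_F(\theta,x),$$

and $\tilde a_F(z)=0$ otherwise. Since $\sigma'$ vanishes for $|x|\ge2$, this function is smooth. It vanishes at the origin and outside a ball that does not depend on $F$. It depends continuously on $F$, because composition and inversion are continuous in the $C^\infty$ topology. Moreover,

$$\{\tilde a_F=1\}=\{(Y,\mathcal LY,\mathcal L^2Y,\mathcal L^3Y)(\theta,x):\theta\in\mathbb T^2,\ |x|\le1\}.\tag{5.11}$$

Put $a_F(z)=\tilde a_F(\Lambda z)$ and $U_F=\Lambda^{-1}(\mathcal L+1)^4Y$. The function $(\mathcal L+1)^4Y$ involves only three derivatives of $F$. Hence one large constant $\Lambda$ ensures $a_F\in\mathcal A$ and $|U_F|\le r$ for all $F$ under consideration.

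*Step 3: neutral inputs.* Let $u$ be neutral and put $z=\Lambda z_u$. By (5.11), $\xi(t)=\Phi_F^{-1}(z_1,z_2,z_3)(t)$ is a $C^1$ curve in $\mathbb T^2\times[-1,1]$, and

$$D\Phi_F(\xi)\,\dot\xi=(z_2,z_3,z_4)=(\mathcal LY,\mathcal L^2Y,\mathcal L^3Y)(\xi)=D\Phi_F(\xi)\,(1,\omega,F(\xi)).$$

Therefore $\xi(t)=(\theta^0+\theta(t),x(t))$ for some $\theta^0\in\mathbb T^2$, where $\dot x=F(\theta^0+\theta(t),x)$ and $|x|\le1$. This curve is not periodic, which proves (a).

If $u$ is almost periodic, then so is $x$, being a continuous function of $z$ on the compact set (5.11). Choose $s_j$ with $\theta^0+\theta(s_j)\to0$. By Fact I, a subsequence of $x(\cdot+s_j)$ converges uniformly. The limit takes values in $[-1,1]$ and is an almost periodic solution of (2.1). This proves (b).

Finally, let $x:\mathbb R\to[-1,1]$ solve (2.1), and put $y(t)=\Lambda^{-1}Y(\theta(t),x(t))$. Then $(y,\dot y,\ddot y,\dddot y)$ is a bounded solution of the filter for the input $u(t)=U_F(\theta(t),x(t))$. It therefore equals $z_u$, and (5.11) shows that $u$ is neutral. The formula for $Y$ shows that $U_0(\cdot,0)$ is a trigonometric polynomial. $\triangleleft$

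**Proof of Theorem 2:** (a) For a compact set $\mathcal Z\subset C^0(\mathbb R;\mathbb R^4)$, the gains with $a(z(\cdot))\equiv1$ for some $z\in\mathcal Z$ form a closed set. Apply this to $\mathcal Z_k$, and to its compact subset of functions having a period in $[1/k,k]$. By Lemma 2, the complements of $E_{all}$ and $E_{per}$ are countable unions of closed sets.

(b) The triples $(a,u,z)\in\mathcal A\times C^0(\mathbb R)\times C^1(\mathbb R;\mathbb R^4)$ with $\dot z=Az+Bu$ and $a(z(\cdot))\equiv1$ form a closed set. In such a triple $z$ is bounded, so $z=z_u$ whenever $u$ is bounded.

The almost periodic inputs form a Borel subset of $C^0(\mathbb R)$. The quasi-periodic inputs form an analytic subset, being a countable union of continuous images of the spaces $\mathbb R^m\times C^0(\mathbb T^m)$. The condition $\|u\|_\infty\le r$ is closed. By Lemma 2, part (a) and Fact II, all sets in (b) are coanalytic.

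Choose a Liouville number $\omega\in(1,1.1)$. Take $\varepsilon$ from Lemma 3, and apply Lemma 1 in $\mathcal F^\infty$ with $N=3$. The map $T\mapsto a_{F_T}$ is continuous, and by Lemma 3(a) its values lie in $E_{per}$.

* If $T$ has no branch, Lemma 1(c) and Lemma 3(b) show that no almost periodic input is neutral.
* If $T$ has a branch, Lemma 1(b) and Lemma 3(c) give the neutral quasi-periodic input $U_{F_T}(\theta(t),X(\theta(t)))$, whose magnitude is at most $r$.

So the preimage of each set in (b) is the set of trees without a branch, and Fact II applies. $\triangleleft$

**Proof of Corollary 1:** The right-hand side of (2.2) depends continuously on $a$. Hence the gains in $E_{per}$ that have a certificate form an analytic subset of $E_{ap}\cap E_{per}$. By Theorem 2 and Fact II, this subset is proper, which proves (a). Part (b) follows in the same way from Theorem 1. $\triangleleft$

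## 6. Extensions

Section 7 of [11] treats uniformly recurrent inputs. The gains used in the proof of Theorem 2 say nothing about the complexity of $E_{ur}$, because each of them has a neutral uniformly recurrent input. A second construction settles this case and completes the comparison of the input classes.

**Theorem 3-Uniformly recurrent inputs and the hierarchy of entrainment:** *The sets $E_{ur}$ and $E_{ur}\cap E_{per}$ are complete coanalytic. Moreover,*

$$E_{all}\subsetneq E_{ur}\cap E_{per}\subsetneq E_{ap}\cap E_{per}\subsetneq E_{qp}\cap E_{per}\subsetneq E_{per}.\tag{6.1}$$

Let $S$ be a homeomorphism of a compact, totally disconnected metric space $C$. Its *suspension of height $\Theta$* is the space $\Sigma=(C\times\mathbb R)/\!\sim$, where $(p,t+\Theta)\sim(Sp,t)$. It carries the flow given by translation in $t$. The following lemma is proved in the Appendix.

**Lemma 4-Realization of suspensions:** *There exist $\Theta>0$, a topological embedding $\Psi:\Sigma\to\mathbb R^4\setminus\{0\}$ and a continuous function $U:\Sigma\to\mathbb R$ with two properties. For every orbit $\xi$ of the suspension flow, the input $u=U\circ\xi$ has $z_u=\Psi\circ\xi$. Conversely, every $z_u$ with values in $\Psi(\Sigma)$ equals $\Psi\circ\xi$ for some orbit $\xi$.*

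**Proof of Theorem 3:** The uniformly recurrent inputs are the projection of the Borel set of pairs $(u,(\tau_k))$ in which $u$ is bounded and continuous, $\tau_k\ge k$, and $\|u(\cdot+\tau_k)-u\|_\infty\le1/k$. As in the proof of Theorem 2, it follows that $E_{ur}$ and $E_{ur}\cap E_{per}$ are coanalytic.

Let $W_\infty\subset\{0,1\}^{\mathbb Z}$ be a non-empty subshift without periodic points, for example a Sturmian one. For $j\in\mathbb N$, let $W_j$ be a periodic orbit of the shift all of whose blocks of length $j$ occur in $W_\infty$. To obtain it, take two distant occurrences of the same block of length $j$ in a point of $W_\infty$, and repeat the segment from the first starting position up to the second. The space

$$W=\{(j,\eta):j\in\mathbb N\cup\{\infty\},\ \eta\in W_j\}$$

is compact and totally disconnected. We call $j$ the *label* of $(j,\eta)$.

Let $C=\mathbb Z_2\times W^{\mathbb N}$, where $\mathbb Z_2$ denotes the 2-adic integers. Let $S$ add $1$ in the first factor and shift every sequence $\eta$. Then $S$ preserves the labels and has no periodic point. Apply Lemma 4 and put $Z=\Psi(\Sigma)$. After multiplying $\Psi$ and $U$ by a small constant, we may assume that $Z$ lies in the open unit ball.

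For a finite word $w$ over $\mathbb N$, let $Z_w\subset Z$ consist of the points whose label sequence begins with $w$. This set is open and closed in $Z$. Choose $a_*\in\mathcal A$ equal to $1$ exactly on $Z$. Choose smooth, compactly supported functions $\psi_w\ge0$ that are positive on $Z_w$ and vanish on $Z\setminus Z_w$. Scale them so that $\sum_w\psi_w\le1$ and the series converges absolutely in every $C^k$ norm. Then

$$a_T=a_*\Big(1-\sum_{w\notin T}\psi_w\Big)$$

defines a continuous map from $\mathrm{Tr}$ to $\mathcal A$, and $\{a_T=1\}=Z\setminus\bigcup_{w\notin T}Z_w$.

By Lemma 4, every neutral input corresponds to an orbit in this set. No such orbit is periodic, so $a_T\in E_{per}$. No such orbit is quasi-periodic either. Indeed, its closure would be a continuous image of a torus and hence path connected. But it maps onto the suspension of $\mathbb Z_2$, which is a solenoid and is not path connected. Thus $a_T\in E_{qp}\cap E_{per}$ for every $T$.

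Suppose that $T$ has a branch, and let $p\in C$ have this branch as its label sequence. Each $W$-coordinate of $p$ is periodic. So for every $\delta>0$ there is an integer $l\ge1$ with $\operatorname{dist}(S^{i+jl}p,S^ip)\le\delta$ for all $i,j\in\mathbb Z$. Hence the orbit of $p$ in $\Sigma$ gives an almost periodic neutral input, and $a_T\notin E_{ap}$.

Suppose that $T$ has no branch. Then every point of $\{a_T=1\}$ has a label equal to $\infty$. Assume that some uniformly recurrent input is neutral. Since $\Psi^{-1}$ is uniformly continuous, the corresponding orbit in $\Sigma$, through some $p\in C$, is uniformly recurrent.

Time modulo $\Theta$ is a continuous function on $\Sigma$, so the recurrence times have the form $n_k\Theta+o(1)$ with integers $n_k\to\infty$. Consequently

$$\sup_{i\in\mathbb Z}\operatorname{dist}(S^{i+n_k}p,S^ip)\to0.$$

For large $k$, the sequence in a coordinate of $p$ with label $\infty$ then has period $n_k$. This is impossible in $W_\infty$, so $a_T\in E_{ur}$. On the other hand, $\{a_T=1\}$ contains all orbits whose first label is $\infty$, so $a_T\notin E_{all}$.

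We have shown that $a_T\in E_{ur}$ exactly when $T$ has no branch, which proves completeness. The inclusions in (6.1) follow from Lemma 2. The first is strict by the trees without a branch, and the third by the trees with a branch. The second is strict by Example 2, and the fourth by Example 1. $\triangleleft$

## 7. Conclusions

The sufficient conditions of [11] can certainly be weakened. For smooth systems, however, they cannot be weakened to an exact Borel criterion for existence, or to a converse theorem for almost periodic entrainment with certificates verified by Borel conditions. The obstruction occurs in dimension one for existence. For entrainment it occurs in dimension five, with one additive input and the non-strict Demidovich inequality.

Three questions remain open. Our vector fields are not real analytic, and we make no claim for analytic or polynomial systems. The version of Theorem 1 with full smoothness on the torus is proved only for Liouville frequencies. Finally, we have not determined the least state dimension in which almost periodic entrainment fails to be an analytic property.

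## References

[1] A. Andretta and A. Marcone, "Ordinary Differential Equations and Descriptive Set Theory: Uniqueness and Globality of Solutions of Cauchy Problems in One Dimension", *Fundamenta Mathematicae*, 153, 1997, 157-190.

[2] D. Angeli, "A Lyapunov Approach to Incremental Stability Properties", *IEEE Transactions on Automatic Control*, 47, 2002, 410-421.

[3] D. V. Anosov and A. B. Katok, "New Examples in Smooth Ergodic Theory. Ergodic Diffeomorphisms", *Transactions of the Moscow Mathematical Society*, 23, 1970, 1-35.

[4] F. Beleznay and M. Foreman, "The Collection of Distal Flows is not Borel", *American Journal of Mathematics*, 117, 1995, 203-239.

[5] J. Bochi and I. D. Morris, "A Poincaré-Bendixson Theorem for Bebutov Shifts and Applications to Switched Systems", arXiv:2601.05863.

[6] A. Duvall and E. D. Sontag, "Global Exponential Stability (and Contraction of an Unforced System) Does not Imply Entrainment to Periodic Inputs", arXiv:2310.03241.

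[7] A. M. Fink, *Almost Periodic Differential Equations*, Lecture Notes in Mathematics, 377, Springer, 1974.

[8] A. M. Fink and P. O. Frederickson, "Ultimate Boundedness Does not Imply Almost Periodicity", *Journal of Differential Equations*, 9, 1971, 280-284.

[9] M. Foreman, D. J. Rudolph and B. Weiss, "The Conjugacy Problem in Ergodic Theory", *Annals of Mathematics*, 173, 2011, 1529-1586.

[10] S. Glasner and D. Maon, "Rigidity in Topological Dynamics", *Ergodic Theory and Dynamical Systems*, 9, 1989, 309-320.

[11] I. Karafyllis and M. Krstic, "On the Existence of Almost Periodic Solutions with Applications to Global Entrainment", arXiv:2607.10838.

[12] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[13] M. Korda, "Lyapunov Stability of Polynomial Vector Fields is Undecidable", arXiv:2609.22058.

[14] Z. Opial, "Sur une équation différentielle presque-périodique sans solution presque-périodique", *Bulletin de l'Académie Polonaise des Sciences*, 9, 1961, 673-676.

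[15] B. S. Rüffer, N. van de Wouw and M. Mueller, "Convergent Systems vs. Incremental Stability", *Systems & Control Letters*, 62, 2013, 277-285.

[16] G. Russo, M. di Bernardo and E. D. Sontag, "Global Entrainment of Transcriptional Systems to Periodic Inputs", *PLoS Computational Biology*, 6, 2010, e1000739.

[17] I. O. Shevchenko, J. Liu and X. Liu, "Global Asymptotic Stability of Homogeneous Polynomial Vector Fields is Undecidable", arXiv:2610.12434.

[18] E. D. Sontag and Y. Wang, "On Characterizations of the Input-to-State Stability Property", *Systems & Control Letters*, 24, 1995, 351-359.

## Appendix

**Proof of Lemma 4:** We store the point of $C$ in the amplitude of an oscillation and update it once per cycle. Since $C$ embeds in a Cantor set, we may assume that $C\subset[2,3]$.

*The oscillation.* Let $c$ solve $\ddot c=\sigma(c)-c$ with $c(0)=0$ and $\dot c(0)=1$. The energy $\frac12\dot c^2+\int_0^c(s-\sigma(s))\,ds$ is convex and proper, and its level set at $\frac12$ contains no equilibrium. Hence $(c,\dot c)$ runs around a convex closed curve that has the origin in its interior. Let $\Theta$ be its least period. We have $c(t)=t$ for $|t|\le1$, and $(\dot c,\ddot c)$ never vanishes. By convexity,

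$$(p,t)\mapsto p\,(c(t),\dot c(t))\quad\text{is injective on }(0,\infty)\times\mathbb R/\Theta\mathbb Z.\tag{A.1}$$

*The signals.* Let $\psi$ be the convolution of $\max(y,0)$ with a smooth even probability density that is positive exactly on $(-1,1)$. Then $\psi(y)=0$ for $y\le-1$ and $\psi(y)=y$ for $y\ge1$. Also $0\le\psi'\le1$, and $\psi''>0$ on $(-1,1)$.

For $p\in C$ put $p_j=S^jp$. Define $y_p(t)=p_jc(t)$ for $j\Theta+1\le t\le(j+1)\Theta-1$. For $|t-j\Theta|\le1$, let $y_p(t)$ be the solution $y$ of

$$t-j\Theta=\frac{y-\psi(y)}{p_{j-1}}+\frac{\psi(y)}{p_j}.\tag{A.2}$$

The right-hand side has derivative at least $1/3$, so $y$ is well defined. It equals $p_{j-1}c(t)$ for $-1\le t-j\Theta\le-\frac12$ and $p_jc(t)$ for $\frac12\le t-j\Theta\le1$. Thus $y_p$ is smooth, and $(\dot y_p,\ddot y_p)$ never vanishes.

All derivatives of $y_p$ are continuous in $(p,t)$, and $y_p(t+\Theta)=y_{Sp}(t)$. So the formulas

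$$\Psi(p,t)=(y_p,\dot y_p,\ddot y_p,\dddot y_p)(t),\qquad U(p,t)=\big(\tfrac d{dt}+1\big)^4y_p(t)$$

define continuous maps on $\Sigma$ with the first property of the lemma.

*Injectivity.* We recover the point of $\Sigma$ from $(y,\dot y,\ddot y)$. Suppose that $|y|<1$ and $\dot y>0$. This happens only while (A.2) applies. Differentiating (A.2) with respect to $y$ gives

$$\frac1{\dot y}=\frac1{p_{j-1}}+\psi'(y)\Big(\frac1{p_j}-\frac1{p_{j-1}}\Big),\qquad-\frac{\ddot y}{\dot y^3}=\psi''(y)\Big(\frac1{p_j}-\frac1{p_{j-1}}\Big).$$

Since $\psi''(y)>0$, these equations determine $p_{j-1}$ and $p_j$. Then (A.2) determines $t-j\Theta$.

At all other times $(y,\dot y)=p_j(c(t),\dot c(t))$ with $j=\lfloor t/\Theta\rfloor$, and (A.1) determines $p_j$ and $t-j\Theta$. Hence $\Psi$ is injective. It is an embedding because $\Sigma$ is compact.

*The converse property.* Suppose that $z=z_u$ takes values in $\Psi(\Sigma)$. The path $\Psi^{-1}\circ z$ lifts to the covering space $C\times\mathbb R$. Since $C$ is totally disconnected, the lift has the form $(p,s(t))$ with $p$ constant and $s$ continuous.

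Now $(z_1,z_2)(t)=(y_p,\dot y_p)(s(t))$ is a $C^1$ function of $t$, and $(y_p,\dot y_p)$ is an immersion. So $s$ is $C^1$, and

$$(\dot y_p,\ddot y_p)(s)\,\dot s=(z_2,z_3)=(\dot y_p,\ddot y_p)(s).$$

Therefore $\dot s=1$, and the path is an orbit. $\triangleleft$
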